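\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\law}{law}

\begin{document}
\title{The Exact Error Exponent of Private Distributed Optimization under Optimum-Preserving Adjacency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ agents minimize a sum of private cost functions on $\R^n$ while an adversary reads all their messages. Differential privacy limits their accuracy, since changing one cost moves the optimum. We determine the accuracy that is possible when privacy is required only for changes that leave the optimum in place. For smooth, strongly convex costs with condition number $\kappa>1$ and optimum in the unit ball, the least worst-case mean squared error under truncated concentrated differential privacy with budget $\rho$ is
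\[
\exp\Big(-(2+o(1))\,\frac{\rho N}{n(\kappa-1)^2}\Big)
\]
as $N\to\infty$ with the other parameters fixed. The lower bound holds for every interactive algorithm without secret shared randomness, whatever its messages and its number of rounds. Gradient descent with a constant step and geometrically decaying noise attains the exponent. For $(\epsilon,\delta)$-differential privacy with $\epsilon,\delta$ below an absolute constant and $N\ge3$, we prove a non-asymptotic lower bound. When $\delta\le\epsilon^2$ and $N$ is large, its exponent is tight up to a factor $O(\log(1/\delta))$.
\end{abstract}

\section{Introduction}

In private distributed optimization (PDOP), agent $i$ holds a cost function $f_i$, and the agents look for the minimizer $x^*$ of $\sum_i f_i$ by exchanging messages that an adversary can read. A group choosing a meeting point without disclosing its members' travel costs is the basic example. Huang, Mitra and Vaidya~\cite{HMV} introduced the problem, proposed an $\epsilon$-differentially private algorithm with an error bound of order $1/\epsilon^2$, and asked how much accuracy must be given up for privacy.

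Their definition protects every change of one cost function. Such a change usually moves $x^*$, so a private algorithm cannot converge to $x^*$. Impossibility results of this kind appear in~\cite{NTC17,NTC18,Ding}. Moreover, the problem contains locally private mean estimation, where the error falls only polynomially in $N$, even with full interaction~\cite{DJW,DR}.

Much of this loss is the price of hiding the answer itself. Later work therefore narrows the changes that are protected. Wang and Nedi\'c~\cite{WN} seek exact convergence together with privacy by comparing only cost functions whose gradients agree near the optimum; see the survey~\cite{CW}. The widest relation that does not conflict outright with publishing $x^*$ compares all adjacent problems \emph{with the same optimum}. This is the idea of output-constrained differential privacy, due to He, Machanavajjhala, Flynn and Srivastava~\cite{He}. It lets the agents disclose the solution and asks them to hide the rest. Kushilevitz~\cite{Kus} characterized when two parties can do this perfectly for a discrete function. We know of no published accuracy lower bound for optimization under this relation.

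We find the tradeoff, including the constant in the exponent. Let the costs have condition number $\kappa>1$, let the optimum lie in the unit ball of $\R^n$, and let $d_N(\rho,\omega)$ be the least worst-case mean squared error under $(\rho,\omega)$-truncated concentrated differential privacy~\cite{BDRS}. For fixed $n,\kappa,\rho$ and finite $\omega\ge1$, Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac1N\log\frac1{d_N(\rho,\omega)}=\frac{2\rho}{n(\kappa-1)^2}.
\end{equation}
The error is thus exponentially small in the number of agents, but it is not zero. In this regime each decimal digit of $x^*$ costs a budget of $n(\kappa-1)^2\log(10)/N$, and no algorithm obtains digits more cheaply. Theorem~\ref{thm:approx} gives a non-asymptotic counterpart for $(\epsilon,\delta)$-privacy with small $\epsilon$ and $\delta$.

The algorithm behind~\eqref{eq:main} has a familiar form. Its noise decays geometrically, as in~\cite{HMV}, and its step size is constant, as in~\cite{Ding}. Adjacent costs have equal gradients at $x^*$, so the sensitivity shrinks with the error. The error in turn is smaller than one agent's noise by a factor of order $\sqrt N$.

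The lower bound is the main contribution. We compare an agent with a twin who has a different curvature and the same gradient at $x^*$. The twin's input is a fixed multiple of $\theta=b+\lambda B$, where $b$ is the agent's address, $B$ is the sum of the other addresses, and $\lambda$ is of order $1/N$. To be mistaken for the agent, the twin must speak as if it knew $b$. We show that whatever the \emph{other} agents' messages reveal about $\theta$ is charged to this agent's budget (Lemma~\ref{lem:budget}). That step adapts the standard accounting of mutual information under public discussion~\cite{Maurer}. We then show that the charge, averaged over the agents, is asymptotically at least a fixed multiple of the drop in the log-determinant of the average posterior covariance. Arbitrary messages can make the posteriors very irregular. We control them with auxiliary noisy observations, in the spirit of stochastic localization~\cite{Eldan}.

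\section{Preliminaries}

Logarithms are natural, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. For $\Gamma\succ0$ let $|z|_\Gamma^2=z^T\Gamma^{-1}z$. The \emph{$\Gamma$-diameter} of a random vector is the diameter of its support in this norm. We write $D_\alpha$ for the R\'enyi divergence, with $D_1=\KL$, and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $H$ is a metric and that $H^2\ge\mathrm{TV}^2/2$. For a history $\F$, the symbol $I(\cdot;\cdot\mid\F)$ denotes mutual information under the realized conditional law.

We use three standard facts.
\begin{enumerate}
\item[(F1)] $\KL(P\|Q)\ge\E_Pg-\log\E_Qe^g$ for bounded $g$. Also, $\KL(P\|Q)\ge P(A)\log(1/Q(A))-\log2$ for every event $A$.
\item[(F2)] $I(Y;Z\mid S)\le\E\,\KL(\law(Z\mid Y,S)\,\|\,Q_S)$ for every kernel $Q_S$.
\item[(F3)] (Berry--Esseen.) Let a sum of independent variables, each with range at most $L$, have variance $v$. It lies in a given interval of length $l$ with probability $O((l+L)/\sqrt v)$.
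\end{enumerate}

The next inequality is a form of the Hellinger process bounds in~\cite{JS}. A short proof is in the appendix.

\begin{prop}\label{prop:hell}
Let $P,Q$ be laws of a finite sequence, and let $h_t$ be the Hellinger distance between their conditional laws of term $t$ given the earlier terms. Then $H^2(P,Q)\ge\frac15\E_P\min\{1,\sum_th_t^2\}$.
\end{prop}

\section{The Problem}

\subsection{Cost Functions and Communication}

Let $\X$ be the closed unit ball of $\R^n$. A PDOP is a tuple $(f_1,\dots,f_N)$ that satisfies the following assumption. The parameters $N,n$ and $\kappa>1$ are public.

\begin{assumption}\label{ass:f}
Each $f_i:\R^n\to\R$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient. The minimizer $x^*$ of $\sum_if_i$ lies in $\X$.
\end{assumption}

Other strong convexity constants reduce to this case by scaling. The agents communicate over a public, time-varying graph that is strongly connected in every round. They have identifiers and may relay messages, so any message can reach everyone within $N-1$ rounds.

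\subsection{Algorithms}

An execution is a sequence of steps. At step $t$ one agent, determined by the earlier messages $\tau_{t-1}$, sends a message in a standard Borel space. The message is a measurable function of $\tau_{t-1}$, the sender's cost and the sender's private coins. Coins of different agents are independent; public coins are simply messages. After step $t$, each agent $i$ computes an estimate $x_i(t)\in\X$ from its cost, its coins and $\tau_t$. Executions may be infinite. Every synchronous algorithm on every graph sequence fits this model.

Averaging over the coins, a message of agent $i$ has a law $k_t(\cdot\mid f_i,\tau_{t-1})$. We use the usual \emph{product property}: if the costs are independent, then the agents' costs and coins stay independent given $\tau_t$, and a step changes only the sender's posterior.

\subsection{Accuracy and Differential Privacy}

\begin{definition}
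An algorithm is \emph{$d$-accurate} if $\limsup_t\E|x_i(t)-x^*|^2\le d$ for every PDOP and every agent $i$.
\end{definition}

\begin{definition}
Two PDOPs are \emph{adjacent} if they differ in the cost of one agent and have the same minimizer.
\end{definition}

Equivalently, the two costs of that agent have the same gradient at $x^*$.

\begin{definition}
Let $P,P'$ be the laws of the entire message sequence on two adjacent PDOPs. An algorithm is \emph{$(\rho,\omega)$-concentrated private} if always $D_\alpha(P\|P')\le\alpha\rho$ for $1\le\alpha\le\omega$. It is \emph{$(\epsilon,\delta)$-private} if always $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$.
\end{definition}

Let $d_N(\rho,\omega)$ be the infimum of the accuracies $d$ of $(\rho,\omega)$-concentrated private algorithms. The case $\omega=1$ bounds only the KL divergence.

\begin{example}\label{ex:twin}
In the rendezvous problem, $f_j(x)=\frac12|x-b_j|^2$ with addresses $b_j\in\X$, and $x^*$ is the mean address. Let the \emph{twin} of agent $i$ have the cost $\frac\kappa2|x-b_i'|^2$, where $b_i'=(b_i+(\kappa-1)x^*)/\kappa\in\X$. The twin lives closer to $x^*$ and finds travel more expensive. Replacing the agent by its twin gives an adjacent PDOP. We have $b_i'=\frac{N+\kappa-1}{N\kappa}\theta_i$, where
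\begin{equation}\label{eq:theta}
\theta_i=b_i+\lambda B_i,\qquad B_i=\sum_{j\ne i}b_j,\qquad\lambda=\frac{\kappa-1}{N+\kappa-1}.
\end{equation}
\end{example}

\section{An Algorithm}

\subsection{Algorithm Description}

The parameters are a step size $0<\gamma\le\min\{1/2,1/\kappa\}$ and a number of iterations $T\ge1$. Put $q=1-\gamma$, $\sigma_t^2=Nq^t/(\gamma n)$ and $x_0=0$. For $t=0,\dots,T-1$, agent $i$ draws a standard Gaussian vector $w_i(t)$ and sends $y_i(t)$ to everyone, and all agents compute $x_{t+1}$:
\[
y_i(t)=\nabla f_i(x_t)+\sigma_tw_i(t),\qquad
x_{t+1}=\mathrm{Proj}_\X\Big(x_t-\frac\gamma N\sum_iy_i(t)\Big).
\]
The final estimate of every agent is $x_T$. Relaying discloses nothing beyond the $y_i(t)$.

\subsection{Accuracy and Differential Privacy}

Define the normalized error $r_t=n|x_t-x^*|^2/q^t$.

\begin{lemma}\label{lem:mgf}
For all $t$, $\E r_t\le n/q$. For $0\le c\le\gamma/4$,
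\[
\E\exp\Big(cq\gamma\sum_{t<T}r_t\Big)\le\exp\big(cn(1+\gamma T)/q^2\big).
\]
\end{lemma}

\begin{proof}
The noiseless gradient step is a $q$-contraction that fixes $x^*$, and projection does not increase the distance to $x^*$. Hence $r_{t+1}\le|u+\sqrt{\gamma/q}\,g|^2$, where $u$ is determined by the past, $|u|^2\le qr_t$, and $g$ is a fresh standard Gaussian. Since $r_0\le n$, the first claim follows by induction.

Put $z=2c\gamma/q\le\gamma^2$. Given the past,
\[
\E e^{cr_{t+1}}\le(1-z)^{-n/2}e^{cqr_t/(1-z)}\le e^{c\gamma n/q^2}e^{c(1-q\gamma)r_t},
\]
because $q/(1-z)\le1/(1+\gamma)\le1-q\gamma$. So $\exp(cr_t+cq\gamma\sum_{t'<t}r_{t'}-c\gamma nt/q^2)$ is a supermartingale that starts at a value at most $e^{cn}$.
\end{proof}

\begin{theorem}\label{thm:upper}
The algorithm is $e^{-\gamma(T-1)}$-accurate. For $1\le\omega\le\gamma\sqrt N/(3(\kappa-1))$ it is $(\rho_T,\omega)$-concentrated private, where
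\[
\rho_T=\frac{n(\kappa-1)^2(1+\gamma T)}{2Nq^4}.
\]
Consequently, for such $\omega$ and every $\rho>0$,
\begin{equation}\label{eq:upper}
d_N(\rho,\omega)\le\exp\Big(2-\frac{2(1-\gamma)^4\rho N}{n(\kappa-1)^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Accuracy follows from $\E r_T\le n/q$.

Let $f_i,f_i'$ be the differing costs of two adjacent PDOPs. The map $x\mapsto\nabla f_i(x)-\frac{\kappa+1}2x$ is $\frac{\kappa-1}2$-Lipschitz, and likewise for $f_i'$. The gradients agree at $x^*$. So $u_t=(\nabla f_i(x_t)-\nabla f_i'(x_t))/\sigma_t$ satisfies $|u_t|^2\le(\kappa-1)^2\gamma r_t/N$.

Under $P$ we have $\log(dP/dP')=Z+S/2$, where $Z=\sum_t\langle u_t,w_i(t)\rangle$ and $S=\sum_t|u_t|^2$. By Lemma~\ref{lem:mgf},
\[
\E e^{\vartheta S}\le e^{2q\rho_T\vartheta}\qquad\text{for }0\le\vartheta\le\frac{\gamma N}{8(\kappa-1)^2}.
\]
Jensen's inequality gives $\KL(P\|P')=\E S/2\le\rho_T$. For $1<\alpha\le\omega$ put $\beta=\alpha-1$ and write
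\[
e^{\beta(Z+S/2)}=e^{\beta Z-\beta^2S/(2q)}\cdot e^{\gamma\vartheta S},\qquad
\vartheta=\frac{\beta^2/q+\beta}{2\gamma}\le\frac{\alpha\beta}{2q\gamma}\le\frac{\omega^2}\gamma.
\]
The first factor raised to the power $1/q$ has mean one. H\"older's inequality with exponents $1/q$ and $1/\gamma$ gives $\beta D_\alpha(P\|P')\le2q\gamma\vartheta\rho_T\le\alpha\beta\rho_T$.

For~\eqref{eq:upper}, take the largest $T\ge1$ with $\rho_T\le\rho$. If there is none, the right side is at least $1$, and the silent algorithm that outputs $0$ suffices.
\end{proof}

\section{The Matching Lower Bound}\label{sec:lower}

In this section $n,\kappa,\rho$ are fixed and $N$ is large. Asymptotic notation may depend on $n,\kappa,\rho$ but never on the algorithm. Fix a $d$-accurate, $(\rho,1)$-concentrated private algorithm. We may assume $d>0$.

We run it on the rendezvous problem with independent random addresses. Given a public history $\F$, let
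\[
V_j=\Cov(b_j\mid\F),\qquad V=\frac1N\sum_jV_j.
\]

\begin{lemma}\label{lem:acc}
For any independent addresses in $\X$ and any $d$-accurate algorithm with $d>0$ and $N\ge2$, there is a finite $T$ such that $\E\tr V\le4Nd$ for $\F=\tau_T$.
\end{lemma}

\begin{proof}
The estimates are bounded, so by the reverse Fatou lemma there is a $T$ at which agents $1$ and $2$ both have mean squared error at most $2d$ under the prior. By the product property, the error of agent $i$ is at least $N^{-2}\sum_{j\ne i}\E\tr V_j$. Add the bounds for $i=1,2$.
\end{proof}

Fix this $T$ for the prior defined below. With $\lambda$ as in~\eqref{eq:theta}, set
\[
s=\lambda^2N,\quad K=N^{1/100},\quad R=\log N,\quad\eta=\frac1{\log N},\quad L=4KR,\quad\zeta=\frac1{NK}.
\]
Thus $s=(1+o(1))(\kappa-1)^2/N$. Let $G$ be a standard Gaussian vector, let $U$ have the law of $G$ conditioned on $|G|\le R$, and put $c_R=-\log\Pr(|G|\le R)\le N^{-10}$. By the symmetry of $U$,
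\begin{equation}\label{eq:trunc}
\KL(\law(U+v)\,\|\,\law(G))=|v|^2/2+c_R\qquad(v\in\R^n).
\end{equation}
The addresses are independent copies of $U/R$.

\subsection{Two Information Inequalities}

A \emph{release} by agent $j$ is an extra public message $b_j+\Sigma^{1/2}U$, where $U$ is a fresh copy and $\Sigma\succ0$ is determined by the history. The algorithm ignores releases; they exist only in the analysis. An \emph{augmented execution} interleaves steps of the algorithm with releases and stops after a bounded number of steps, all according to the history. It retains the product property.

Fix an agent $i$. The \emph{gain} of a step in which another agent sends $m$ is $I(\theta_i;m\mid\F)$. The \emph{cost} of a release by agent $i$ is $\frac{\lambda^2}2\sum_{j\ne i}\tr(\Sigma^{-1}V_j)+c_R$.

\begin{lemma}\label{lem:budget}
In any augmented execution, the expected total gain minus the expected total cost is at most $\rho+sn/2+c_R$.
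\end{lemma}

\begin{proof}
Let $b_{-i}$ be the list of the other addresses, and let $\Phi(\F)=I(b_{-i};\theta_i\mid\F)\ge0$. Initially $\Phi\le sn/2+c_R$, by (F2) and~\eqref{eq:trunc}.

If another agent sends $m$, then $m$ is independent of $\theta_i$ given $(b_{-i},\F)$. The chain rule gives
\[
\Phi(\F)=I(\theta_i;m\mid\F)+\E[\Phi(\F,m)\mid\F].
\]
If agent $i$ sends $m$, then $m$ is independent of $b_{-i}$ given $\F$, so
\[
\E[\Phi(\F,m)\mid\F]=\Phi(\F)+I(b_{-i};m\mid\theta_i,\F).
\]
We bound the last term with (F2). For a release, use the Gaussian kernel with mean $\theta_i-\lambda\E[B_i\mid\F]$ and covariance $\Sigma$. By~\eqref{eq:trunc}, the resulting bound is the cost of the release. For a step of the algorithm, use the twin's kernel $k_t(\cdot\mid f_i',\tau_{t-1})$, which depends only on $\theta_i$ and $\F$. By the chain rule for KL divergence, the expectations of these bounds sum to at most the average divergence between the message laws of the two adjacent PDOPs in Example~\ref{ex:twin}. This is at most $\rho$. Summing over the steps proves the lemma.
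\end{proof}

The second inequality bounds a gain by the movement of the sender's posterior mean.

\begin{lemma}\label{lem:step}
Let agent $j\ne i$ send $m$, and put $\Delta=\E[b_j\mid\F,m]-\E[b_j\mid\F]$. Let $\Gamma\succ0$ be determined by $\F$. Suppose that, given $\F$, the $\Gamma$-diameter of $b_i$ is at most $L$ and that of each $\lambda b_k$, $k\ne i$, is at most $\eta/L$. Then, with $C_i=\Cov(\theta_i\mid\F)=V_i+\lambda^2\sum_{k\ne i}V_k$,
\[
I(\theta_i;m\mid\F)\ge\lambda^2\,\E\Big[\Delta^T\Gamma^{-1}\Delta-\frac{1+\eta}2\,\Delta^T\Gamma^{-1}C_i\Gamma^{-1}\Delta\;\Big|\;\F\Big].
\]
\end{lemma}

\begin{proof}
Fix $m$. It shifts the mean of $\theta_i$ by $\lambda\Delta$. Apply (F1) to the laws of $\theta_i$ after and before $m$, with $g=\lambda\Delta^T\Gamma^{-1}(\theta_i-\E[\theta_i\mid\F])$. Under the earlier law, $g$ is a sum of independent centered terms. Each is at most $\eta$ in absolute value, because $|\lambda\Delta|_\Gamma\le\eta/L$. Since $e^z\le1+z+(1+\eta)z^2/2$ for $|z|\le\eta\le1$, we get $\log\E e^g\le\frac{1+\eta}2\mathrm{Var}(g)$. Now average over $m$.
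\end{proof}

\subsection{The Augmented Execution}

We alternate \emph{epochs}, in which the algorithm runs, with \emph{sweeps}, in which all agents make releases. Each epoch has a reference matrix $W\succ0$. Put $E=I-W^{-1/2}VW^{-1/2}$. An epoch always starts in a state where
\begin{equation}\label{eq:inv}
\text{every $b_j$ has $W$-diameter at most $L$, and }\|E\|_F\le\eta^2.
\end{equation}
The first epoch has $W=W_0=\Cov(U/R)\succeq I/(2R^2)$, so~\eqref{eq:inv} holds.

\paragraph{Epochs.} Run the algorithm until $\|E\|_F\ge\eta$ or step $T$ is completed. If step $T$ is completed, stop. Otherwise perform a sweep. The diameter bound persists during the epoch, so one step changes $E$ by at most $2L^2/N$ in Frobenius norm. Hence $\|E\|_F\le2\eta$ at the end.

\paragraph{Sweeps.} Let $\F$ and $V$ refer to the start of the sweep. Put $M_0=V$. For $l=0,1,\dots$ define
\[
\Sigma_l=K^2(M_l+\zeta V),
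\]
and let $M_{l+1}$ be the expectation, given $\F$, of the average posterior covariance that would result if every agent made releases with $\Sigma_0,\dots,\Sigma_l$. These matrices are determined by $\F$, and $M_{l+1}\preceq M_l$. Let $p$ be the first positive integer with
\[
M_p+\zeta V\succeq\tfrac12(M_{p-1}+\zeta V),
\]
and put $M=M_p$. At each earlier index $\det(M_l+\zeta V)$ at least halves, so $p=O(\log N)$. In the sweep, every agent makes the $p$ releases with $\Sigma_0,\dots,\Sigma_{p-1}$.

The sweep is \emph{regular} if $M\succeq\zeta V$. Otherwise it is \emph{collapsing}, and we stop after it. In a regular sweep $\Sigma_{p-1}\preceq4K^2M$, so an agent's releases leave its address with $M$-diameter at most $L$. If~\eqref{eq:inv} then holds with $W=M$, the next epoch begins with this $W$. Otherwise the sweep \emph{fails} and we stop.

Every epoch that is followed by a sweep contains a step of the algorithm, so the total number of steps is bounded. The order of the releases within a sweep does not affect the resulting state. When we apply Lemma~\ref{lem:budget} to agent $i$, we let $i$ go first, and we treat the $p$ releases of each other agent as one message. The \emph{net gain} of an epoch or sweep is its expected gain minus cost, given the history at its start, averaged over $i$.

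\begin{lemma}\label{lem:epoch}
Condition on the start of an epoch, and let $g$ be the expectation of $\tr W^{-1}(V_{\rm start}-V_{\rm end})$. Then $g\ge0$, and:
\begin{enumerate}
\item[(a)] the net gain is at least $(1-O(\eta))\,sg/2$;
\item[(b)] a sweep follows with probability at most $g/\eta+2\eta$;
\item[(c)] $\E[\log\det W-\log\det V_{\rm end}]\le g+O(\eta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a step of agent $j$, the expected decrease of $V$ is $\E[\Delta\Delta^T\mid\F]/N\succeq0$. So $g\ge0$. Lemma~\ref{lem:step} applies with $\Gamma=W$, since $\lambda L^2\le\eta$. Before each step of the epoch,
\[
\frac1N\sum_{i\ne j}C_i\preceq(1+s)V\preceq(1+s)(1+\eta)W.
\]
The gain of the step, averaged over $i$, is therefore at least $(1-O(\eta))\frac{\lambda^2}2\E[|\Delta|_W^2\mid\F]$. Summing over the steps gives (a).

Write $E=E_{\rm start}+A+Y$, where $A\succeq0$ is the sum of the conditional expected increments and $Y$ is a martingale. Then $\E\tr A_{\rm end}=g$. To bound $Y$, change coordinates so that $W=I$, and translate each $b_j$ into the ball of radius $L$. Then $V_j=S_j-\mu_j\mu_j^T$, where the posterior moments $S_j$ and $\mu_j$ are martingales with $\|S_j\|_F\le L^2$ and $|\mu_j|\le L$. An increment of $V_j$ has squared norm at most $2\|\mathrm dS_j\|_F^2+8L^2|\mathrm d\mu_j|^2$, where $\mathrm d$ denotes the increment. These bounds have expected sum at most $10L^4$. Each step changes one $V_j$, so orthogonality of martingale increments gives $\E\|Y_{\rm end}\|_F^2\le10L^4/N\le\eta^4$. Thus $\E\|E_{\rm end}\|_F\le g+2\eta^2$, and Markov's inequality gives (b).

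For (c), use $-\log\det(I-E)\le\tr E+\|E\|_F^2$ at the end of the epoch, together with $\E\tr E_{\rm end}\le\sqrt n\,\eta^2+g$.
\end{proof}

\begin{lemma}\label{lem:sweep}
A regular sweep has net gain at least
\[
(1-O(\eta))\,\frac s2\,(\log\det V-\log\det M)-O(s\eta^2),
\]
and fails with probability at most $N^{-10}$. A collapsing sweep has net gain at least $\frac14\log K$.
\end{lemma}

\begin{proof}
Condition on the history $\F$ at the start. Let $W$ be the reference matrix of the preceding epoch, so that $W\preceq2V$. The agents' releases are independent. Let $M^{(i)}$ be the expected posterior covariance of $b_i$ after its releases; the average of the $M^{(i)}$ is $M$. Since every $\Sigma_l\succeq K^2(M+\zeta V)$, the cost for any agent is at most
\begin{equation}\label{eq:cost}
\frac{ps}{2K^2}\tr\big((M+\zeta V)^{-1}V\big)+pc_R.
\end{equation}

\emph{Regular sweep.} Take $\Gamma=M+sV$. After agent $i$'s releases, $b_i$ has $\Gamma$-diameter at most $L$. Since $\Gamma\succeq sW/2$, each $\lambda b_k$ has $\Gamma$-diameter at most $L\sqrt{2/N}\le\eta/L$. So Lemma~\ref{lem:step} applies to the message of each $j\ne i$.

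The matrix $C_i$ just before that message is independent of the increment $\Delta_j$, and $\E C_i\preceq M^{(i)}+sV$. Hence $\frac1N\sum_{i\ne j}\E C_i\preceq\Gamma$. Also $\sum_j\E\Delta_j\Delta_j^T=N(V-M)$. The average gain is thus at least $(1-O(\eta))\frac s2\Psi$, where
\[
\Psi=\tr\Gamma^{-1}(V-M)=\sum_{c=1}^n\frac{z_c-1}{1+sz_c}
\]
and $z_c\in[1,1/\zeta]$ are the eigenvalues of $M^{-1}V$. Since $1+sz_c=O(K)$, we have $\sum_cz_c\le n+O(K)\Psi$. So~\eqref{eq:cost} is $O(s\eta^2+s\eta\Psi)$.

It remains to check that $(z-1)/(1+sz)\ge(1-\eta)\log z$ on $[1,1/\zeta]$. For $z\le\eta/s$ this follows from $z-1\ge\log z$. For larger $z$ the left side is at least $(\eta/s-1)/2\ge\log(1/\zeta)$. This proves the bound on the net gain.

After the sweep, the matrices $M^{-1/2}V_jM^{-1/2}$ are independent, have entries bounded by $L^2$, and their average has mean $I$. By Hoeffding's inequality, failure has probability at most $2n^2\exp(-N\eta^4/(2n^2L^4))\le N^{-10}$.

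\emph{Collapsing sweep.} Here~\eqref{eq:cost} is $O(p/K)=o(1)$. Choose $u$ with $u^TVu=1$ and $u^TMu<\zeta$. Let $y$ be agent $i$'s releases and $y'$ those of the others. By the chain rule, the gain is $I(\theta_i;y'\mid y)$. Put $Z=u^T\theta_i$ and $\hat Z=\E[Z\mid y,y']$, and consider the event $A=\{|Z-\hat Z|\le4\sqrt\zeta\}$. The average over $i$ of $\E(Z-\hat Z)^2$ is at most $(1+s)\zeta\le2\zeta$. So $A$ has average probability at least $7/8$.

Now suppose that $y'$ is drawn independently of $\theta_i$, given $y$. Then $Z$ contains the sum $\lambda\sum_{k\ne i}u^Tb_k$, which is independent of $b_i$ and $\hat Z$. Its terms have range at most $\sqrt2\lambda L$, and its variance is at least $\lambda^2(N-2L^2)\ge s/2$. By (F3), $A$ now has probability $O(\sqrt{\zeta/s}+L/\sqrt N)=O(K^{-1/2})$ for every $y$. By (F1), the average gain is at least $\frac7{16}\log K-O(1)$.
\end{proof}

\subsection{The Error Exponent}

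\begin{theorem}\label{thm:main}
For fixed $n\ge1$, $\kappa>1$, $\rho>0$ and $1\le\omega<\infty$,
\[
\lim_{N\to\infty}\frac1N\log\frac1{d_N(\rho,\omega)}=\frac{2\rho}{n(\kappa-1)^2}.
\]
\end{theorem}

\begin{proof}
Letting $N\to\infty$ and then $\gamma\to0$ in~\eqref{eq:upper} shows that the lower limit is at least the stated value.

For the converse it suffices to take $\omega=1$ and an algorithm with $0<d\le N^{-2}$. Consider its augmented execution. Let $k$ be the expected number of epochs and $\bar g$ the expected sum of their values $g$. Let $\bar h$ be the expected sum of $\log\det V-\log\det M\ge0$ over the regular sweeps, and let $\pi$ be the probability of a collapsing sweep.

By Lemma~\ref{lem:epoch}(b), $k\le1+\bar g/\eta+2\eta k$. Hence
\begin{equation}\label{eq:k}
k\le2+2\bar g/\eta.
\end{equation}
Average Lemma~\ref{lem:budget} over $i$ and insert Lemmas~\ref{lem:epoch}(a) and~\ref{lem:sweep}. The terms $O(s\eta^2)$ total $O(s\eta^2k)$, which~\eqref{eq:k} absorbs. We obtain
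\begin{equation}\label{eq:total}
(1-O(\eta))\,\frac s2\,(\bar g+\bar h)+\frac\pi4\log K\le\rho+o(1).
\end{equation}
In particular $\pi=o(1)$ and $k=O(N/\eta)$, so a sweep fails with probability $o(1)$. The execution therefore reaches step $T$ with probability $1-o(1)$.

Let $V_*$ be the value of $V$ at the end of the last epoch. Each later epoch has as its reference the matrix $M$ of the preceding sweep. Telescoping, Lemma~\ref{lem:epoch}(c) and~\eqref{eq:k} give
\begin{equation}\label{eq:tele}
\E[\log\det W_0-\log\det V_*]\le(1+O(\eta))(\bar g+\bar h)+O(1).
\end{equation}
Releases cannot increase the expected squared error of a posterior mean. So Lemma~\ref{lem:acc} and Markov's inequality show that, with probability $1-o(1)$, step $T$ is reached and $\tr V_*\le N^2d$. In all cases $\tr V_*\le1$. The left side of~\eqref{eq:tele} is thus at least
\[
(1-o(1))\,n\log(1/d)-O(\log N).
\]
Together with~\eqref{eq:total}, this gives $\frac{sn}2\log(1/d)\le\rho+o(1)$. Finally, $sN\to(\kappa-1)^2$.
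\end{proof}

\section{Approximate Privacy and Discussion}

An $(\epsilon,\delta)$-private algorithm can have infinite KL divergence, so Theorem~\ref{thm:main} does not apply to it. A different argument gives the same dependence on $N$, $n$ and $\kappa$.

\begin{theorem}\label{thm:approx}
There are absolute constants $c,C>0$ with the following property for all $n\ge1$ and $\kappa>1$.
\begin{enumerate}
\item[(a)] If $N\ge3$ and $0\le\epsilon,\delta\le c$, every $(\epsilon,\delta)$-private, $d$-accurate algorithm has
\[
d\ge\frac cN\exp\Big(-C\,\frac{(\epsilon^2+\delta)N}{n(\kappa-1)^2}\Big).
\]
\item[(b)] If $0<\epsilon\le1$, $0<\delta\le1/e$ and $N\ge324\kappa^4\log^2(1/\delta)/\epsilon^2$, there is an $(\epsilon,\delta)$-private, $d$-accurate algorithm with
\[
d\le\exp\Big(2-\frac{\epsilon^2N}{48\,n(\kappa-1)^2\log(1/\delta)}\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in the appendix. Part (a) excludes exact convergence for every $N\ge3$ in that range of $\epsilon$ and $\delta$, however many rounds are used.

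Both lower bounds invoke privacy and accuracy only for quadratic costs whose gradients are at most $2\kappa$ on $\X$. They therefore survive a bounded-gradient assumption like the one in~\cite{HMV}. They also hold on a complete graph, so they are not caused by slow mixing.

The adjacency relation matters when reading these results. It gives no protection to $x^*$ or to the gradients $\nabla f_i(x^*)$, so it is weaker than the relation of~\cite{HMV}. It compares more pairs than a relation that requires the gradients to agree on a neighborhood of $x^*$. Our lower bounds make no claim about that narrower relation.

\section{Conclusion}

When only optimum-preserving changes are protected, the best error for smooth, strongly convex costs decays exponentially with the number of agents. For truncated concentrated privacy in fixed dimension, we found the exponent exactly and showed that noisy gradient descent attains it among all interactive algorithms.

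Three questions remain open here. Our algorithm is analyzed only for R\'enyi orders up to a multiple of $\sqrt N$, so we do not determine the exponent for $\omega=\infty$. The exponents in Theorem~\ref{thm:approx} differ by a factor of order $\log(1/\delta)$ when $\delta\le\epsilon^2$. Finally, we have not established the sharp constant when $n$ grows with $N$.

\begin{thebibliography}{99}
\bibitem{BDRS} M. Bun, C. Dwork, G. N. Rothblum and T. Steinke. Composable and versatile privacy via truncated CDP. \emph{STOC}, 2018.
\bibitem{CW} Z. Chen and Y. Wang. Privacy-preserving distributed optimization and learning. arXiv:2403.00157.
\bibitem{Ding} T. Ding, S. Zhu, J. He, C. Chen and X. Guan. Differentially private distributed optimization via state and direction perturbation in multiagent systems. \emph{IEEE Trans. Automat. Control}, 2022.
\bibitem{DJW} J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.}, 2018.
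\bibitem{DR} J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. \emph{COLT}, 2019. arXiv:1902.00582.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem{He} X. He, A. Machanavajjhala, C. Flynn and D. Srivastava. Composing differential privacy and secure computation: a case study on scaling private record linkage. \emph{CCS}, 2017. arXiv:1702.00535.
\bibitem{HMV} Z. Huang, S. Mitra and N. Vaidya. Differentially private distributed optimization. arXiv:1401.2596.
\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.
\bibitem{Kus} E. Kushilevitz. Privacy and communication complexity. \emph{SIAM J. Discrete Math.}, 1992.
\bibitem{Maurer} U. Maurer. Secret key agreement by public discussion from common information. \emph{IEEE Trans. Inform. Theory}, 1993.
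\bibitem{Mir} I. Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem{NTC17} E. Nozari, P. Tallapragada and J. Cort\'es. Differentially private average consensus: obstructions, trade-offs, and optimal algorithm design. arXiv:1512.09039.
\bibitem{NTC18} E. Nozari, P. Tallapragada and J. Cort\'es. Differentially private distributed convex optimization via functional perturbation. arXiv:1512.00369.
\bibitem{WN} Y. Wang and A. Nedi\'c. Tailoring gradient methods for differentially private distributed optimization. \emph{IEEE Trans. Automat. Control}, 2024.
\end{thebibliography}

\appendix
\section{Remaining Proofs}

In this appendix all constants are absolute, and the parameters chosen in Section~\ref{sec:lower} are no longer in force.

\begin{proof}[Proof of Proposition~\ref{prop:hell}]
Let $\ell_t$ be the density of the absolutely continuous part of the $t$-th conditional law of $Q$ with respect to that of $P$. Put $X=\prod_t\sqrt{\ell_t}$ and $Y=\prod_t(1-h_t^2)$. Under $P$ we have $\E X=1-H^2(P,Q)$, $\E X^2\le1$ and $\E[X/Y]\le1$, with $0/0=0$. Two applications of Cauchy--Schwarz give
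\[
\E X\le(\E XY)^{1/2}\le(\E Y^2)^{1/4}\le\big(\E e^{-2\sum_th_t^2}\big)^{1/4}.
\]
Now use $1-y^{1/4}\ge(1-y)/4$ and $1-e^{-2z}\ge\frac45\min\{1,z\}$.
\end{proof}

For a random vector $b$ and an independent standard Gaussian $G$, let
\[
\mmse(b,\sigma)=\E\big|b-\E[b\mid b+\sigma G]\big|^2\le n\sigma^2.
\]
For $\lambda>0$, let $\Lambda=\lambda(2I+O+O^T)/4$, where $O$ is a uniformly random orthogonal matrix. Then $0\preceq\Lambda\preceq\lambda I$.

\begin{lemma}\label{lem:static}
There are constants $c_0,c_1\in(0,1)$ with the following property. Let $b,B,G,\Lambda$ and a standard Brownian motion $\beta$ in $\R^n$ be independent, with $b,B$ bounded. Suppose that
\[
\mmse(b,\sigma)\le n\sigma^2/2,\qquad\mmse(B,r)\ge nr^2/8,\qquad a:=n\lambda^2r^2/\sigma^2\le c_0.
\]
For $0<r'\le r/4$ put $S=B+\beta(r^2)$, $S'=B+\beta(r'^2)$ and $w=b+\Lambda B+\sigma G$. The Hellinger distance $h$ between $\law(S'\mid\Lambda,S,w)$ and $\law(S'\mid S)$ satisfies $\E\min\{h^2,a\}\ge c_1a$.
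\end{lemma}

\begin{proof}
Let $\vartheta$ be the total variation distance between these two laws, and put $v=\Lambda(B-\E[B\mid S])/\sigma$. Then $\E|v|^2\le a$. By Pinsker's inequality and (F2),
\[
\E\vartheta^2\le\tfrac12I(S';w\mid\Lambda,S)\le\tfrac12I(B;w\mid\Lambda,S,b)\le a/4.
\]
We show that $\E\vartheta=\Omega(\sqrt a)$. The Paley--Zygmund inequality and $h^2\ge\vartheta^2/2$ then finish the proof.

Let $\phi$ be the density of $b+\sigma G$, and let $\xi=-\sigma\nabla\log\phi$, so that $\xi(y)=\E[G\mid b+\sigma G=y]$. The second derivative of the standard Gaussian density along a unit vector has $L^1$ norm at most $1$. Taylor's formula therefore gives
\[
\|\phi(\cdot-\sigma v)-\phi-\phi\,\langle\xi,v\rangle\|_{L^1}\le|v|^2/2.
\]
The quantity $2\E\vartheta$ equals the expected $L^1$ distance between $\law(w\mid\Lambda,S,S')$ and $\law(w\mid\Lambda,S)$. After a common translation, these laws are mixtures of the densities $\phi(\cdot-\sigma v)$. Hence
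\[
2\E\vartheta\ge\E|\langle\xi,\Lambda\Delta\rangle|/\sigma-a,\qquad\Delta=\E[B\mid S']-\E[B\mid S],
\]
where $\xi$ is evaluated at an independent point with density $\phi$.

We apply $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}$ three times.
\begin{itemize}
\item Since $\E|\xi|^2=n-\mmse(b,\sigma)/\sigma^2\ge n/2$ and $\E|\xi|^4\le3n^2$, we have $\E|\xi|=\Omega(\sqrt n)$.
\item Since $\E|\Delta|^2=\mmse(B,r)-\mmse(B,r')\ge nr^2/16$ and $\E|\Delta|^4\le\E|B-\E[B\mid S]|^4\le48n^2r^4$, we have $\E|\Delta|=\Omega(r\sqrt n)$.
\item For fixed $\xi,\Delta$, the variable $Y=\langle\xi,(O+O^T)\Delta\rangle/2$ is symmetric, with $\E Y^2\ge|\xi|^2|\Delta|^2/(2n)$ and $\E Y^4\le3|\xi|^4|\Delta|^4/n^2$. So $\E|\langle\xi,\Lambda\Delta\rangle|\ge\frac\lambda2\E|Y|=\Omega(\lambda|\xi||\Delta|/\sqrt n)$.
\end{itemize}
Thus $2\E\vartheta\ge\Omega(\sqrt a)-a$, which suffices when $c_0$ is small.
\end{proof}

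\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For (b), a bound $D_\alpha\le\alpha\rho$ implies $(\alpha\rho+\frac{\log(1/\delta)}{\alpha-1},\delta)$-privacy~\cite{Mir}. Apply Theorem~\ref{thm:upper} with $\gamma=1/(2\kappa)$, $\omega=1+2\log(1/\delta)/\epsilon$ and $\rho=\epsilon/(2\omega)$. Here $\omega\le3\log(1/\delta)/\epsilon$ and $(1-\gamma)^4\ge1/16$.

We turn to (a), and may assume $d>0$.

\emph{Step 1: two close experiments.} Let $c_2\le c_0$ be a small constant, and choose $\lambda>0$ so that
\[
a_0:=nN\lambda^2=\min\Big\{c_2,\ nN\Big(\frac{\kappa-1}{N+\kappa-1}\Big)^2\Big\}.
\]
Use the rendezvous problem. The coordinates of all addresses are independent, with density $\sqrt n\cos^2(\pi\sqrt n\,z/2)$ on $|z|\le1/\sqrt n$. This prior has Fisher information matrix $\pi^2nI$. Take $T$ from Lemma~\ref{lem:acc}.

Fix an agent $i$ and draw $\Lambda$. Put $\theta=b_i+\Lambda B_i$ and $J=N\Lambda(I-\Lambda)^{-1}$, so that $0\preceq J\preceq(\kappa-1)I$. The cost
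\[
f_i'(x)=\tfrac12x^T(I+J)x-x^T(I+J/N)\theta
\]
has gradient $x-b_i+J(x-x^*)$. It therefore gives an adjacent PDOP.

Consider three laws of $(\Lambda,\theta,b_{-i},\tau_T)$. Under $P$, agent $i$ uses $f_i$. Under $P'$, it uses $f_i'$. Under $Q$, it uses $f_i'$, but $\theta$ is drawn from the address prior independently of $(\Lambda,b_{-i})$. For numbers $y\ge y'\ge0$ we have
\[
(\sqrt y-\sqrt{y'})^2\le(y-e^\epsilon y')_++\epsilon^2y/4.
\]
Applied to densities, this gives $H^2(P,P')\le\delta+\epsilon^2/4$. Shifting the prior by $v$ changes it by at most $\pi^2n|v|^2/8$ in $H^2$, so $H^2(P',Q)\le2a_0$. Thus
\begin{equation}\label{eq:close}
H^2(P,Q)=O(\epsilon^2+\delta+a_0).
\end{equation}
Under $Q$, the product property makes $\theta$ independent of $b_{-i}$ given $\Lambda$ and the messages. The posteriors of the $b_j$, $j\ne i$, are the same functions of the messages under $P$ and $Q$, because those agents use the same kernels.

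\emph{Step 2: scales.} Let $\sigma_l=4^{-l}/(5\sqrt n)$, and let $m$ be the largest integer with $\sigma_m^2\ge32Nd/n$. Then $d>16^{-(m+1)}/(800N)$, so we may assume $m\ge0$.

Say that agent $j$ is \emph{resolved} at scale $l$ if its current posterior under $P$ has $\mmse(b_j,\sigma_l)\le n\sigma_l^2/2$. Call a scale \emph{resolved} if at least $\lfloor N/2\rfloor$ agents are resolved at it. Initially no agent is resolved at any $l\ge0$. Indeed, $\mmse(b,\sigma)=n\sigma^2-\sigma^4\mathcal I$, where $\mathcal I\le\pi^2n^2$ is the trace of the Fisher information of $b+\sigma G$. If scale $m$ is unresolved at step $T$, then $\tr V\ge n\sigma_m^2/4$. By Lemma~\ref{lem:acc}, this has probability at most $1/2$.

Let $l_*$ be the largest integer with $16^{l_*}a_0\le c_0$, and put $l_0=-1$. For $\nu=1,2,\dots$, let $t_\nu\le T$ be the first step at which some scale in $(l_{\nu-1},m]$ is resolved, and let $l_\nu$ be the largest such scale. Put
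\[
k_\nu=\max\{l_{\nu-1}+1,\ l_\nu-l_*\},\qquad a_\nu=16^{l_\nu-k_\nu}a_0\le c_0.
\]
End the sequence when there is no such step, or once $\sum_{\nu\ge1}a_\nu\ge1$. Then $\sum_{\nu\ge1}a_\nu\le2$. Each $a_\nu$ is at least $\min\{c_0/16,(l_\nu-l_{\nu-1})a_0\}$, so
\begin{equation}\label{eq:sum}
\E_P\sum_{\nu\ge1}a_\nu\ge\tfrac12\min\{c_0/16,\ (m+1)a_0\}.
\end{equation}

At step $t_\nu$, at least $N/3$ agents are resolved at scale $l_\nu$. Scale $k_\nu$ was unresolved one step earlier, and only one posterior has changed since. So for every $i$, at least $\lceil N/2\rceil-1\ge N/4$ other agents are unresolved at scale $k_\nu$. Observing each $b_j+\sigma_{k_\nu}G_j$ is at least as informative as observing $B_i+\sqrt N\sigma_{k_\nu}G$. Hence, under the posterior at step $t_\nu$,
\begin{equation}\label{eq:alive}
\mmse(B_i,\sqrt N\sigma_{k_\nu})\ge nN\sigma_{k_\nu}^2/8.
\end{equation}

\emph{Step 3: separating the experiments.} With independent Brownian motions $\beta,\beta'$, put
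\[
S_l=B_i+\beta(N\sigma_l^2),\qquad w_l=\theta+\beta'(\sigma_l^2).
\]
Form a sequence that lists $\Lambda$ and then the messages, and that inserts $S_{k_\nu},w_{l_\nu},S_{l_\nu+1}$ right after step $t_\nu$. Pad it to a fixed length. Given $S_{k_\nu}$ and $w_{l_\nu}$, all earlier inserted terms are noisier copies and carry no further information.

Condition on $\tau_{t_\nu}$. The conditional law of $S_{l_\nu+1}$ given the earlier terms is $\law(S_{l_\nu+1}\mid\Lambda,S_{k_\nu},w_{l_\nu})$ under $P$. By Step 1, it is $\law(S_{l_\nu+1}\mid S_{k_\nu})$ under $Q$. Let $h_\nu$ be the Hellinger distance between these laws. If agent $i$ is resolved at scale $l_\nu$, then~\eqref{eq:alive} and Lemma~\ref{lem:static} give
\[
\E_P[\min\{h_\nu^2,a_\nu\}\mid\tau_{t_\nu}]\ge c_1a_\nu.
\]
Also $\min\{1,\sum_\nu h_\nu^2\}\ge\frac12\sum_\nu\min\{h_\nu^2,a_\nu\}$. Apply Proposition~\ref{prop:hell} and data processing, and average over $i$. With~\eqref{eq:close} and~\eqref{eq:sum}, this yields
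\[
\min\{c_0/16,\ (m+1)a_0\}=O(\epsilon^2+\delta+a_0).
\]
If $c$ and $c_2$ are small enough, the minimum cannot be the first term. So $m+1=O(1+(\epsilon^2+\delta)/a_0)$. Finally, $1/a_0=O(1+N/(n(\kappa-1)^2))$ and $d>16^{-(m+1)}/(800N)$. Decreasing $c$ if necessary proves (a).
\end{proof}

\end{document}
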